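# Minimax Optimal Selective Inference for Change Point Detection in Multi-dimensional Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing a change point (CP) that was detected in the same $N$-dimensional Gaussian sequence. Umezu and Takeuchi (2017) obtained an exact selective $p$-value for a class of CP detection methods by conditioning on all signs and ranks of the CUSUM scores. We construct exact selective $p$-values that need no such conditioning and that attain the minimax separation rate $s\log(1+\sqrt N/s)$ for a change in an unknown number $s$ of dimensions. For dense changes, this reduces the required squared signal from order $N$, up to logarithms, to $\sqrt N$. We also determine the exact worst-case loss of power caused by conditioning on a selection event, over all events, dimensions and sets of alternatives.

## 1 Introduction

This paper concerns the statistical significance of a CP shared by some dimensions of a multi-dimensional sequence. In copy number analysis, for example, each dimension is a patient. A genomic position may carry a large change in a few patients or a small change in many, and a useful test should respond to both.

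A typical detection method aggregates CUSUM scores over dimensions and then scans over time. Umezu and Takeuchi (2017), abbreviated UT below, corrected the resulting selection bias exactly for *weighted rank aggregation* (WRAG) methods. Their main theorem conditions on the signs and ranks of the scores at every time point. Their power analysis is local, and its lower bound does not show that any change is detected with high probability.

Our goal is to keep the detection method and the exactness while obtaining optimal power. The key step is to condition on a *ray* pointing away from a cube, in place of the line used by the polyhedral lemma. We obtain the following results.

- There is an exact pivot for every selection event. For all WRAG methods, its truncation set given only the detected CP is computable in polynomial time (Theorem 2).
- For every selection event, the probability of selecting but failing to reject is small above the minimax rate of the problem *without* selection. For $\ell_1$-, $\ell_\infty$- and top $K$-aggregation with independent noise and a single CP, this holds at the random detected CP with no dependence on the sequence length (Theorem 4).
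- For every WRAG method, the UT test has asymptotically trivial power against dense changes far above this rate (Theorem 5).
- For arbitrary alternatives, the worst-case loss due to selection is exactly that of a one-dimensional problem (Theorem 6).

Section 2 gives the setup and related work, Section 3 the main results, and Section 4 the case of multiple CPs. Proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_P^2=v^\top Pv$. The Euclidean norm is $\|\cdot\|$ and the indicator is $I\{\cdot\}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The standard normal density and c.d.f. are $\phi$ and $\Phi$, and $z_w=\Phi^{-1}(1-w)$, with $z_1=-\infty$. The level is $\alpha\in(0,1)$. The letter $C$ denotes a universal constant that may change between occurrences.

## 2 Problem Setup and Related Work

### 2.1 Problem Setup

We use the model of UT. The data $Y\in\mathbb R^{N\times T}$, with $N,T\ge2$, satisfy
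$$\mathrm{vec}(Y)\sim \mathrm N(\mathrm{vec}(M),\Xi\otimes\Sigma),$$
where $M=(m_1,\dots,m_T)$ is unknown and $\Xi,\Sigma$ are known and positive definite. By moving a scalar into $\Xi$, we take the largest eigenvalue of $\Sigma$ to be one. Let $\kappa$ be the condition number of $\Sigma$, and let $\Omega=\Sigma^{-1}$.

**CUSUM scores and WRAG methods.** For $t\in[T-1]$, let $S(t)=Y\eta_t$, where
$$\eta_t=\sqrt{\frac{t(T-t)}T}\Bigl(\frac1t\mathbf 1_t^\top,\,-\frac1{T-t}\mathbf 1_{T-t}^\top\Bigr)^\top$$
is a unit vector. Let $\rho_1(t)\ge\dots\ge\rho_N(t)$ be the sorted values of $|S_i(t)|$. A WRAG method has nonzero weight vectors $c_k\in\mathbb R^N$, $k\in[N-1]$, and scores
$$W_k(t)=\sum_{j=1}^Nc_{k,j}\rho_j(t),\qquad \mathcal F(S(t))=\max_kW_k(t).$$
As in UT, $\mathcal F$ is assumed nonnegative. The method returns the maximizer $(\hat t,\hat k)$ of $W_k(t)$, with ties broken in a fixed order.

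We call it a *sorted-norm method* if all $c_k$ equal one vector with nonincreasing, nonnegative entries. This covers $\ell_1$-, $\ell_\infty$- and top $K$-aggregation. Double CUSUM (Cho, 2016) is a WRAG method but not a sorted-norm method.

**Null hypothesis.** Put
$$x_t=\frac{Y\eta_t}{\|\eta_t\|_\Xi}\sim\mathrm N(\mu_t,\Sigma),\qquad \mu_t=\frac{M\eta_t}{\|\eta_t\|_\Xi}.$$
When $t$ is selected, we test $\mathrm H_{0,t}:\mu_t=0$. This says that the average means before and after $t$ agree.

**The UT test.** Let $\mathcal E$ be the event that fixes $(\hat t,\hat k)=(t,k)$ and all signs and ranks at all times. On $\mathcal E$, we have $W_k(t)=\delta^\top Y\eta_t$ for a signed permutation $\delta$ of $c_k$. Given $\mathcal E$ and the part of $Y$ independent of this linear form, $W_k(t)$ is a normal variable truncated to an interval. Theorem 2 of UT gives the resulting $p$-value, which we denote by $p^{\mathrm{UT}}$.

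It is uniform when $\delta^\top M\eta_t=0$, in particular under $\mathrm H_{0,t}$. UT also write their null as $m_t=m_{t+1}$. That is a different hypothesis when the mean changes elsewhere, and Section 4 covers it.

**The benchmark.** For $s\in[N]$, define
$$\psi_s=s\log(1+\sqrt N/s).$$
Suppose that $t$ is fixed in advance, $\Sigma=I_N$, and $0<\epsilon<1-\alpha$. There is $c=c(\alpha,\epsilon)>0$ such that every level-$\alpha$ test has type II error at least $\epsilon$ at some $s$-sparse $\mu_t$ with $\|\mu_t\|^2\ge c\psi_s$ (Baraud, 2002; see also Collier et al., 2017). We use this fact only to interpret our upper bounds.

### 2.2 Related Work

**Inference for one-dimensional sequences.** Hyun et al. (2018) applied conditional selective inference (Fithian et al., 2014; Lee et al., 2016) to CPs. Duy et al. (2020) and Jewell et al. (2022) removed unnecessary conditioning along a line. Carrington and Fearnhead (2025) also averaged over other directions, and proved optimality against a class of alternatives that act through one scalar statistic.

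**Inference for multi-dimensional sequences.** The closest successor to UT is Sugiyama et al. (2021), who test each detected location and component separately using a line search. Our computation in Appendix A.1 follows that idea. Ouerfelli et al. (2026) attribute a detected change to predefined blocks of dimensions. Liu et al. (2021) found the minimax rate for testing whether any CP exists, without a conditional guarantee. Sample splitting and randomization (Tian and Taylor, 2018) reserve information for testing, but they alter the detection method. To our knowledge, no previous selective test for an unaltered WRAG method has been shown to attain the minimax rate.

**Techniques used here.** With threshold zero and $\Sigma=I_N$, our pivot is the truncated $\chi$ pivot of Loftus and Taylor (2015) and Yang et al. (2016). Thresholds of order $\sqrt{\log(N/s^2)}$ come from unconditional testing (Collier et al., 2017; Liu et al., 2021). Ota (2026) studies shrinking truncation intervals for the Lasso, a phenomenon related to Theorem 5. The proof of Theorem 6 uses the convex rearrangement given by Ehrhard's inequality, following Gozlan et al. (2017) and Paouris and Valettas (2018). It was suggested by the anti-concentration theorem of Eldan and Lee (2018).

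## 3 Selective Inference along Rays

### 3.1 Proposed Class of Test Statistics

Fix $t$ and omit it from $x_t,\mu_t,\eta_t$. Put $\zeta=\Xi\eta/\|\eta\|_\Xi$ and $Z=Y-x\zeta^\top$. For a threshold $a\ge0$, let $b$ be the projection of $x$ onto $[-a,a]^N$, and define
$$v=x-b,\qquad r=\|v\|,\qquad u=v/r,\qquad n=\#\{i:|x_i|>a\},$$
with $u=0$ if $n=0$. Thus $v$ is the soft-thresholded score vector. Our test statistic is the distance $r$ from $x$ to the cube.

The variable $\mathcal R=(Z,b,u)$ determines $n$ and the ray
$$Y(y)=Z+(b+yu)\zeta^\top,\qquad y>0,$$
on which $Y=Y(r)$.

**Lemma 1 (Ray Lemma).** *On $\{n\ge1\}$, the conditional density of $r$ given $\mathcal R$ is proportional to*
$$h_\theta(y)=y^{n-1}\exp\Bigl(-\tfrac12y^2\|u\|_\Omega^2-y\,u^\top\Omega b+\theta y\Bigr),\qquad y>0,$$
*where $\theta=u^\top\Omega\mu$.*

The proof is in Appendix B.1.

### 3.2 Selective Inference on the Detected CP

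A selection event is any Borel set $A\subset\mathbb R^{N\times T}$ of positive probability. Let $\mathcal S=\{y>0:Y(y)\in A\}$ and
$$p_a(\theta)=\frac{\int_{\mathcal S\cap[r,\infty)}h_\theta(y)\,dy}{\int_{\mathcal S}h_\theta(y)\,dy},\qquad p_a=p_a(0).$$
If $n=0$, let $p_a(\theta)$ be an independent uniform variable.

**Theorem 2.**

*(a) For every $M$, $a\ge0$ and selection event $A$,*
$$\bigl[\,p_a(u^\top\Omega\mu)\mid A,\mathcal R\,\bigr]\sim\mathrm{Unif}(0,1).$$
*In particular, $[\,p_a\mid A\,]\sim\mathrm{Unif}(0,1)$ under $\mathrm H_{0,t}$.*

*(b) For every WRAG method, with $A=\{\hat t=t\}$ or $A=\{(\hat t,\hat k)=(t,k)\}$, the set $\mathcal S$ is a finite union of intervals. It can be found in $O(T^2N^4)$ arithmetic operations.*

Part (a) is proved in Appendix B.2 and part (b) in Appendix A.1. The signs and ranks at time $t$ are functions of $\mathcal R$. Hence $p_a$ is also exact given, for instance, the top $K$ dimensions at the detected CP.

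**Remark 3.** No threshold needs to be chosen. Let $a_0=0$ and $a_j=2^j$ for $j\ge1$, and define
$$\bar p=\min_{j:\,a_j<\max_i|x_i|}2^{j+1}p_{a_j}.$$
By Theorem 2 and a union bound, the null c.d.f. $G$ of $\bar p$ given $(A,Z)$ satisfies $G(y)\le y$. So $\bar p$ is a valid selective $p$-value.

The function $G$ involves no unknown parameter. For an independent uniform variable $V$, set
$$p^*=(1-V)G(\bar p-)+VG(\bar p).$$
Under $\mathrm H_{0,t}$, this is exactly uniform given $A$. Since $p^*\le\bar p$, every power guarantee for the easily computed $\bar p$ also holds for the exact $p^*$.

### 3.3 Power Analysis

**Theorem 4.**

*(a) Let $M,\Xi,\Sigma,t$ and the selection event $A$ be arbitrary. If $\mu_t\neq0$ is $s$-sparse, then*
$$\mathrm P(A,\ \bar p>\alpha)\le C\kappa\log(e/\alpha)\,\frac{\sqrt{\psi_s}}{\|\mu_t\|}.$$

*(b) Let $\Xi=I_T$ and $\Sigma=I_N$, and suppose that $M$ has a single CP with an $s$-sparse jump. Let $\hat t$ come from a sorted-norm method, and compute $\bar p$ at the detected point $t$ with $A=\{\hat t=t\}$. Then, for all $N$, $T$ and $R\ge1$,*
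$$\mathrm P\bigl(\bar p>\alpha,\ \|\mu_{\hat t}\|^2\ge R\psi_s\bigr)\le\frac{C\log(e/\alpha)}{\sqrt R}.$$

The proof is in Appendix B.3. Dividing the bound in (a) by $\mathrm P(A)$ bounds the conditional type II error. The rate $\psi_s$ cannot be lowered in either part, because the benchmark problem is the case $A=\mathbb R^{N\times T}$ of (a) and the case $T=2$ of (b).

Part (b) concerns the test and makes no claim that the detection method finds a good location. It says that, at whichever location is found, a contrast detectable without selection is unlikely to be missed. Double CUSUM is not covered by (b). For it, and for any other method, summing (a) over $t$ gives the bound in (b) with an additional factor $\kappa T$.

The next theorem shows that the UT test has no comparable guarantee.

**Theorem 5.** *Let $\Xi=I_T$ and $\Sigma=I_N$. Suppose that $M$ has a single CP at $\tau$ and that all entries of the jump have the same absolute value. For every WRAG method,*
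$$\mathrm P(p^{\mathrm{UT}}\le\alpha)\le\alpha+C\,\frac{\|\mu_\tau\|\log(NT)}{\sqrt N}+\frac2{NT}.$$

The proof is in Appendix B.4. In this model, $\|\mu_t\|\ge\|\mu_\tau\|/T$ for all $t$ by (4) below, and $\psi_N\le\sqrt N$. Consider the range
$$T^4\sqrt N\ll\|\mu_\tau\|^2\ll N/\log^2(NT).$$
For every WRAG method, including double CUSUM, summing Theorem 4(a) over $t$ shows that the power of $\bar p$ tends to one. The limiting power of $p^{\mathrm{UT}}$ is at most $\alpha$.

We finally turn from rates to exact constants, and from sparse to arbitrary alternatives. For $d>0$, let
$$\beta_\alpha(d)=\sup_{0<w\le1}\bigl\{\Phi(z_{\alpha w}-d)-\Phi(z_w-d)\bigr\}.$$

**Theorem 6.** *Let $\Theta\subset\mathbb R^N$. Suppose that some unconditional level-$\alpha$ test of $\mathrm H_{0,t}$ based on $x_t$ has power at least $\Phi(d-z_\alpha)$ at every $\mu_t\in\Theta$. Then, for every selection event $A$, there is a possibly randomized test $\varphi$ such that*
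$$\mathbb E_M[\varphi\mid A]=\alpha\ \text{ if }\mu_t=0,\qquad \mathbb E_M[(1-\varphi)I\{A\}]\le\beta_\alpha(d)\ \text{ if }\mu_t\in\Theta.$$
*For every $\alpha$ and $d$, this statement is false with any smaller number in place of $\beta_\alpha(d)$. Moreover,*
$$\beta_\alpha(d)\sim\frac{\log(1/\alpha)}{\sqrt{2\pi}\,d}\qquad(d\to\infty).$$

The proof is in Appendix B.5. Whenever a sequence of alternatives is consistently detectable without selection, the probability of selecting and failing to reject can therefore be made to vanish. In this sense every detection boundary for $\mathrm H_{0,t}$ survives selection with its leading constant. Sharpness also shows that the decay $1/\|\mu_t\|$ in Theorem 4(a) cannot be improved. Unlike $\bar p$, the test in Theorem 6 comes from an existence argument, and we give no efficient algorithm for it.

## 4 Extension to Multiple CP Detection

Lemma 1 and Theorems 2(a), 4(a) and 6 use only that $\eta$ is a fixed nonzero vector. Let $\hat{\mathcal T}$ be the output of any multiple CP method, such as the sliding window method of UT. Take $A=\{t\in\hat{\mathcal T}\}$, and let $\eta$ compare the averages over $[t-h+1,t]$ and $[t+1,t+h]$.

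Then $p^*$ is exactly uniform given $A$ whenever the mean is constant on this window, whatever happens outside it. The choice $h=1$ gives an exact test of $m_t=m_{t+1}$.

Suppose that $\Xi=I_T$ and that the only change in the window is an $s$-sparse jump $\Delta$ at $t$. Then $\|\mu\|^2=h\|\Delta\|^2/2$. The probability that $t$ is reported but not declared significant is thus at most $C\kappa\log(e/\alpha)\sqrt{\psi_s/h}\,/\|\Delta\|$.

## Appendix A: Examples of Truncation Sets

### A.1 General WRAG

Along the ray, every $S_i(t')$ is affine in $y$. Signs and ranks at time $t'$ can change only at an isolated solution of $S_i(t')=0$ or $S_i(t')=\pm S_{i'}(t')$. There are at most $N^2$ such points for each $t'$. Together they cut the ray into at most $TN^2$ pieces.

On each piece, all $W_l(t')$ are affine, and their coefficients can be computed in $O(TN^2)$ operations. For each $k$, the event $(\hat t,\hat k)=(t,k)$ is then an interval defined by at most $NT$ linear inequalities. Handling all $k$ costs $O(TN^2)$ per piece. This proves Theorem 2(b).

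### A.2 Sorted-norm Aggregation

Call an event $B$ *outward closed* if, on every ray, $Y(y)\in B$ implies $Y(y')\in B$ for all $y'>y$. We show that $\{\hat t=t\}$ is outward closed for a sorted-norm method when $\Xi=I_T$. In particular, $\mathcal S$ is then a half-line.

The function $\mathcal F$ is a nonnegative combination of top $K$ norms, so it is a norm. Increasing $y$ by $\lambda>0$ adds $\lambda(\eta_t^\top\eta_{t'})u$ to $S(t')$. Hence $\mathcal F(S(t'))$ increases by at most $\lambda\mathcal F(u)$.

One signed permutation makes both $S(t)=b+yu$ and $u$ nonnegative and nonincreasing. Hence $\mathcal F(S(t))$ increases by exactly $\lambda\mathcal F(u)$. Each difference $\mathcal F(S(t))-\mathcal F(S(t'))$ is therefore nondecreasing in $y$, which proves the claim.

## Appendix B: Proofs of Main Results

### B.1 Proof of Lemma 1

We have $\mathrm{Cov}(Y_{it'},x_j)=\Sigma_{ij}\zeta_{t'}$, so $Z$ and $x$ are independent. Partition $\{n\ge1\}$ by the set $J=\{i:|x_i|>a\}$ and the sign vector $\sigma$ of $x_J$. Both are determined by $u$.

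On one cell, $x_J=a\sigma+ru_J$ and $x_{J^c}=b_{J^c}$. The variable $r$ ranges over $(0,\infty)$ for every value of $(u_J,b_{J^c})$. In polar coordinates,
$$dx=r^{n-1}\,dr\,du_J\,db_{J^c},$$
where $du_J$ is surface measure, or counting measure if $n=1$. Multiplying by $\exp(-\|b+ru-\mu\|_\Omega^2/2)$ and dropping factors free of $r$ gives $h_\theta(r)$. ∎

### B.2 Proof of Theorem 2(a)

If $n\ge1$, Lemma 1 shows that $r$ given $(A,\mathcal R)$ has density proportional to $h_\theta$ on $\mathcal S$. The variable $p_a(\theta)$ is its continuous survival function evaluated at $r$, so it is uniform. If $n=0$, uniformity holds by definition. Under $\mathrm H_{0,t}$, we have $\theta=0$, and we integrate out $\mathcal R$. ∎

### B.3 Proof of Theorem 4

Define
$$Q=v^\top\Omega x-n,\qquad \Lambda=v^\top\Omega(x-\mu)-n,\qquad \Gamma=v^\top\Omega\mu-\|\mu\|_\Omega^2.$$
Since $\Omega\succeq I_N$,
$$Q\ge\|\mu\|^2-|\Lambda|-|\Gamma|.\tag{1}$$
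We need two lemmas, proved in Appendix C.

**Lemma 7.** *If $A\subset B$ and $B$ is outward closed, then for all $q>0$,*
$$\mathrm P(A,\ p_a>\alpha,\ Q\ge q)\le\frac{\log(1/\alpha)}q\,\mathbb E\bigl[|\Lambda|\,I\{B\}\bigr].$$

**Lemma 8.** *Let $X_1,\dots,X_N$ be independent, centered, continuous Gaussian processes with covariance $e^{-|\omega-\omega'|}$, and let*
$$\xi_a(y)=\{|y|(|y|-a)-1\}I\{|y|>a\}.$$
*With suprema over an interval of length one, $\mathbb E\sup_\omega X_1(\omega)^2\le C$. For all $J\subset[N]$ and $a\ge0$,*
$$\mathbb E\sup_\omega\Bigl|\sum_{i\in J}\xi_a(X_i(\omega))\Bigr|\le C\sqrt N\,e^{-a^2/16}.$$

**Choice of the threshold.** Write $\psi=\psi_s$, and note that $\psi\ge\log2$. If $s\ge\sqrt N$, take $j=0$ and $a=0$. In this case $\sqrt N\le2\psi$.

Otherwise, take the least $j\ge1$ with $4^j\ge16\log(\sqrt N/s)$. Then $a=a_j$ satisfies $a^2\le\max\{4,64\log(\sqrt N/s)\}$, so
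$$\sqrt N e^{-a^2/16}\le s,\qquad a\sqrt s=2^j\sqrt s\le8\sqrt\psi.\tag{2}$$

If $Q>0$, then $n\ge1$, so $j$ enters the minimum defining $\bar p$. On this event, $\bar p>\alpha$ implies $p_a>\alpha2^{-j-1}$. We will also use $2^{-j}\log(2^{j+1}/\alpha)\le C\log(e/\alpha)$.

**Part (a).** Put $m=\|\mu\|$. We may assume $m^2\ge\psi$, since otherwise the bound is trivial. We claim that
$$\mathbb E|\Lambda|\le C\kappa\,2^{-j}m\sqrt\psi,\qquad \mathbb E|\Gamma|\le C\kappa\,m\sqrt\psi.\tag{3}$$

For a standard normal vector $g$ and a Lipschitz map $f$, the second-order Stein identity (Bellec and Zhang, 2021) states that
$$\mathbb E\bigl(g^\top f(g)-\operatorname{div}f(g)\bigr)^2=\mathbb E\|f(g)\|^2+\mathbb E\operatorname{tr}\{(\nabla f(g))^2\}.$$
Apply it to $f(g)=\Sigma^{-1/2}v(\mu+\Sigma^{1/2}g)$. Almost everywhere, the Jacobian of this map is similar to a projection of rank $n$. Therefore
$$\mathbb E\Lambda^2=\mathbb E\|v\|_\Omega^2+\mathbb En.$$

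If $j=0$, this is at most $\kappa(m^2+2N)$, which gives the first bound in (3).

Let $j\ge1$. A centered normal variable $\varepsilon$ with variance at most one satisfies $\mathrm P(|\varepsilon|>a)\le e^{-a^2/2}$ and $\mathbb E(|\varepsilon|-a)_+^2\le e^{-a^2/2}$. Soft-thresholding is 1-Lipschitz, so (2) gives $\mathbb E\|v\|^2\le2m^2+2s^2$ and $\mathbb En\le s+s^2$. Hence
$$\mathbb E|\Lambda|\le C\kappa(m+s)\le C\kappa m\sqrt s,$$
and (2) again gives the first bound.

For the second bound, $\mathbb Eb$ vanishes off the support of $\mu$ by symmetry. Thus $|\mathbb E\Gamma|=|(\mathbb Eb)^\top\Omega\mu|\le\kappa ma\sqrt s$. As a function of $g$, the variable $\Gamma$ is $\kappa m$-Lipschitz. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\Gamma\le\kappa^2m^2$. This proves (3).

Now use (1), Markov's inequality, and Lemma 7 with $q=m^2/2$ and $B=\mathbb R^{N\times T}$:
$$\mathrm P(A,\bar p>\alpha)\le\frac{2\,\mathbb E(|\Lambda|+|\Gamma|)}{m^2}+\frac{2\log(2^{j+1}/\alpha)}{m^2}\,\mathbb E|\Lambda|\le C\kappa\log(e/\alpha)\frac{\sqrt\psi}m.$$

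**Part (b).** We restore the subscript $t$. Let $\tau$ be the CP and $\omega_t=\frac12\log\{t/(T-t)\}$. The matrix $M$ is the sum of $\mu_\tau\eta_\tau^\top$ and a matrix with equal columns. Direct calculation gives
$$\eta_t^\top\eta_{t'}=e^{-|\omega_t-\omega_{t'}|},\qquad \mu_t=e^{-|\omega_t-\omega_\tau|}\mu_\tau.\tag{4}$$
So the vectors $g_t=x_t-\mu_t$ are jointly distributed as $X(\omega_t)$ in Lemma 8.

For an integer $\ell\ge0$, put $m=e^\ell\sqrt{R\psi}$. Let $\mathcal T$ consist of those $t$ on one side of the CP ($t\le\tau$ or $t>\tau$) for which $m\le\|\mu_t\|<em$. By (4), the corresponding $\omega_t$ lie in an interval of length one.

All $\mu_t$ have the same direction and the same support $J$. The projection of $X$ on a unit vector has the law of $X_1$. Lemma 8 thus yields
$$\mathbb E\max_{\mathcal T}|\mu_t^\top g_t|\le Cm,\qquad \mathbb E\max_{\mathcal T}\|g_{t,J}\|^2\le Cs.$$
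Almost surely, we have
$$|\Gamma_t|=|\mu_t^\top(g_t-b_t)|\le|\mu_t^\top g_t|+em\,a\sqrt s$$
and
$$|\Lambda_t|\le\begin{cases}\bigl|\sum_{i}\xi_0(g_{t,i})\bigr|+|\mu_t^\top g_t|,&j=0,\\[3pt] \bigl|\sum_{i\notin J}\xi_a(g_{t,i})\bigr|+em\|g_{t,J}\|+\|g_{t,J}\|^2+s,&j\ge1.\end{cases}$$
The last line uses $|v_{t,i}|\le|\mu_{t,i}|+|g_{t,i}|$ for $i\in J$. By Lemma 8, the choice of $j$, and $m^2\ge\psi$,
$$\mathbb E\max_{\mathcal T}|\Lambda_t|\le C2^{-j}m\sqrt\psi,\qquad \mathbb E\max_{\mathcal T}|\Gamma_t|\le Cm\sqrt\psi.$$

By Appendix A.2, Lemma 7 applies with $A=B=\{\hat t=t\}$. Therefore
$$\mathrm P(\hat t\in\mathcal T,\bar p>\alpha)\le\mathrm P\Bigl(\min_{\mathcal T}Q_t<\frac{m^2}2\Bigr)+\frac{2\log(2^{j+1}/\alpha)}{m^2}\sum_{t\in\mathcal T}\mathbb E\bigl[|\Lambda_t|I\{\hat t=t\}\bigr].$$
The events $\{\hat t=t\}$ are disjoint, so the sum is at most $\mathbb E\max_{\mathcal T}|\Lambda_t|$. By (1) and Markov's inequality, the right side is at most $C\log(e/\alpha)e^{-\ell}/\sqrt R$. Summing over $\ell$ and the two sides completes the proof. ∎

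### B.4 Proof of Theorem 5

Let $\epsilon=\|\mu_\tau\|/\sqrt N$. We may assume $\epsilon\log(NT)\le1/64$, since otherwise the bound is trivial.

**The statistic is close to a truncation point.** Fix $(t,k)$, and write $c=c_k/\|c_k\|$, with entries $c(1),\dots,c(N)$. Set $c(N+1)=\rho_{N+1}(t)=0$. Increasing the normalized statistic $W_k(t)/\|c_k\|$ by $\lambda$ along the UT line replaces $\rho_j(t)$ by $\rho_j(t)+\lambda c(j)$.

The event $\mathcal E$ requires these numbers to remain nonincreasing for $j\in[N+1]$. The distance from the normalized statistic to the nearer truncation point is therefore at most
$$D_{t,k}=\min_{j\in[N]}\frac{\rho_j(t)-\rho_{j+1}(t)}{|c(j)-c(j+1)|},$$
where a zero denominator gives $+\infty$.

By (4), the $|S_i(t)|$ are i.i.d. with the law of $|\mathrm N(\epsilon',1)|$ for some $0\le\epsilon'\le\epsilon\le1$. Their hazard rate is at least $\phi(1)/\Phi(1)>1/4$. Transforming by the cumulative hazard gives exponential order statistics. Hence $\rho_j(t)-\rho_{j+1}(t)\le4E_j/j$ for independent standard exponential variables $E_j$.

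Since $\sum_jj|c(j)-c(j+1)|\ge\|c\|_1$, it follows that
$$\mathrm P(D_{t,k}>w_k)\le(NT)^{-2},\qquad w_k=\frac{8\log(NT)}{\|c\|_1}.$$
A union bound gives $D_{\hat t,\hat k}\le w_{\hat k}$ with probability at least $1-1/(NT)$.

**The conditional law is close to the null law.** Condition on $\mathcal E$ and the UT line. The normalized statistic then has the density $f_\theta$ of $\mathrm N(\theta,1)$ truncated to an interval, with $|\theta|\le\epsilon\|c\|_1$. Thus
$$|\theta|w_k\le8\epsilon\log(NT)\le1/8.$$
Call the conditioning value *good* if $f_\theta$ puts mass at least $1/2$ within distance $w_k$ of the endpoints. By Markov's inequality, it is good with probability at least $1-2/(NT)$.

For a good value, the maximum $f^*=f_\theta(y_0)$ is at least $1/(4w_k)$. For $y$ in the interval, let $l=\log\{f^*/f_\theta(y)\}$. Integrating between $y_0$ and $y$ and using log-concavity gives $1\ge f^*|y-y_0|(1-e^{-l})/l$. Hence $f^*|y-y_0|\le1+l$, that is,
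$$f_\theta(y)\le f^*e^{1-f^*|y-y_0|}.$$
Since $|\theta|\le f^*/2$, we obtain
$$\int\bigl|e^{-\theta(y-y_0)}-1\bigr|f_\theta(y)\,dy\le\frac{2e|\theta|}{f^*-|\theta|}\le C|\theta|w_k.$$

The null density $f_0$ is the normalization of $e^{-\theta(y-y_0)}f_\theta(y)$. Thus $\int|f_0-f_\theta|$ is at most twice the left side. The rejection region has probability $\alpha$ under $f_0$, so it has probability at most $\alpha+C\epsilon\log(NT)$ under $f_\theta$. Averaging over the conditioning value proves the theorem. ∎

### B.5 Proof of Theorem 6

After replacing $x$ by $\Sigma^{-1/2}x$, its null law is the standard Gaussian measure $\gamma$. We need the following lemma.

**Lemma 9.** *Let $L(x)=\sum_i\pi_i\exp(\nu_i^\top x-\|\nu_i\|^2/2)$ be the $\gamma$-density of a finite mixture of $\mathrm N(\nu_i,I_N)$, with all $\nu_i\ne0$. There is a strictly increasing function $\chi$ of $L(x)$ that is standard normal under $\gamma$. If $F_1$ is its c.d.f. under the mixture, then $H=\Phi^{-1}\circ F_1$ is 1-Lipschitz.*

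We also use the normal hazard rate $\lambda=\phi/(1-\Phi)$. It is increasing, satisfies $\lambda(y)\ge y$, and has $\lambda(y)/y\to1$ as $y\to\infty$. Moreover,
$$\int_{z_w}^{z_{\alpha w}}\lambda(y)\,dy=\log(1/\alpha).\tag{5}$$
Consequently, $\Delta(w)=z_{\alpha w}-z_w$ is increasing in $w$.

**Reduction to a mixture.** Let $A_z=\{x:z+x\zeta^\top\in A\}$, expressed in the whitened coordinates. Let $\mathcal C$ be the set of tests satisfying
$$\int_{A_z}\varphi(x,z)\,d\gamma(x)=\alpha\gamma(A_z)\quad\text{for almost every }z.$$
All laws $\mathrm P_M$ are equivalent, so these tests have conditional size $\alpha$ whenever $\mu=0$.

The set $\mathcal C$ is convex and weak-* compact in $L^\infty(\mathrm P_0)$. Each risk $\mathbb E_M[(1-\varphi)I\{A\}]$ is affine and weak-* continuous. By compactness, it suffices to bound the risks at finitely many alternatives $M$ simultaneously. By the separating hyperplane theorem, it then suffices to find, for each prior on those alternatives, a test in $\mathcal C$ with average risk at most $\beta_\alpha(d)$.

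**The bound for a mixture.** Under such a prior, the law of $x$ given $Z=z$ is a finite mixture with means in $\Theta$. Since $d>0$, we have $0\notin\Theta$, and Lemma 9 applies to its density $L=L_z$.

The assumed unconditional test has power at least $\Phi(d-z_\alpha)$ against this mixture. By the Neyman–Pearson lemma, so does $I\{\chi>z_\alpha\}$. Hence $H(z_\alpha)\le z_\alpha-d$, and Lemma 9 gives
$$H(y)\le y-d\qquad\text{for all }y\ge z_\alpha.\tag{6}$$

Use the jointly measurable test
$$\varphi(x,z)=I\bigl\{\gamma(x'\in A_z:L_z(x')\ge L_z(x))\le\alpha\gamma(A_z)\bigr\}.$$
Sections with $\gamma(A_z)=0$ contribute nothing. On any other section, the test rejects, up to a null set, when $\chi>y^*$, where $\gamma(A_z\cap\{\chi>y^*\})=\alpha\gamma(A_z)$. Thus $\varphi\in\mathcal C$. We must bound the mixture probability of $D=A_z\cap\{\chi\le y^*\}$.

If $y^*\le z_\alpha$, this probability is at most $\Phi(z_\alpha-d)$, which is the term $w=1$ in $\beta_\alpha(d)$.

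Otherwise, write $y^*=z_{\alpha w}$ with $w<1$. Then $\gamma(A_z)\le w$, so
$$\gamma(D)\le(1-\alpha)w=\gamma(z_w<\chi\le z_{\alpha w}).$$
Within $\{\chi\le z_{\alpha w}\}$, the density $L$ is largest on the set on the right. With $h=H(z_{\alpha w})$, it follows that
$$\int_DL\,d\gamma\le F_1(z_{\alpha w})-F_1(z_w)\le\Phi(h)-\Phi(h-\Delta(w)).$$
If $h+d\le z_\alpha$, this is again at most $\Phi(z_\alpha-d)$. If not, (6) gives $h+d=z_{\alpha w'}$ for some $w\le w'<1$. Since $\Delta(w)\le\Delta(w')$, the bound is at most
$$\Phi(z_{\alpha w'}-d)-\Phi(z_{w'}-d)\le\beta_\alpha(d).$$

**Sharpness.** Take $\Sigma=I_N$, $\nu=(d,0,\dots,0)^\top$ and $\Theta=\{\nu\}$. Let $A$ be the event that the first entry of $x$ exceeds $z_w$. The assumption holds for the one-sided $z$-test.

Compare $M=0$ with $M=\nu\zeta^\top$. By the Neyman–Pearson lemma, the best conditional level-$\alpha$ test rejects when that entry exceeds $z_{\alpha w}$. Its risk is $\Phi(z_{\alpha w}-d)-\Phi(z_w-d)$. Taking the supremum over $w$ proves sharpness.

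**Asymptotics.** Let $d>1$. By (5), the part of $[z_w,z_{\alpha w}]$ above $d-\sqrt d$ has length at most $\log(1/\alpha)/(d-\sqrt d)$. Hence
$$\beta_\alpha(d)\le\frac{\log(1/\alpha)}{\sqrt{2\pi}\,(d-\sqrt d)}+\Phi(-\sqrt d).$$
For $z_w=d$, equation (5) gives $\Delta(w)\sim\log(1/\alpha)/d$, which yields the matching lower bound. ∎

## Appendix C: Proofs of Lemmas

### C.1 Proof of Lemma 7

If $n=0$, then $Q=0<q$. So fix a ray with $n\ge1$ on which $\mathcal S$ has positive measure. On this ray,
$$Q(y)=y^2\|u\|_\Omega^2+y\,u^\top\Omega b-n,\qquad \Lambda(y)=Q(y)-\theta y.$$
Differentiation gives
$$(yh_0)'=-Qh_0,\qquad (yh_\theta)'=-\Lambda h_\theta.$$
Since $Q$ is a convex quadratic with $Q(0)<0$, the set $\{y>0:Q(y)\ge q\}$ is a half-line $[y_0,\infty)$.

Let $K(y)=\int_{\mathcal S\cap[y,\infty)}h_0$. The event in the lemma is $r\in D$, where
$$D=\{y\in\mathcal S:y\ge y_0,\ K(y)>\alpha K(0)\}.$$
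For $y\ge y_0$, we have $yh_0(y)=\int_y^\infty Qh_0\ge qK(y)$. Also $K'(y)=-h_0(y)I\{y\in\mathcal S\}$ almost everywhere. Therefore
$$\int_D\frac{dy}y\le\frac1q\int_{\{K>\alpha K(0)\}}\frac{-K'(y)}{K(y)}\,dy=\frac{\log(1/\alpha)}q.$$

Let $f=h_\theta/\int_0^\infty h_\theta$ be the density of $r$ given $\mathcal R$. If $y\in D$, the entire ray beyond $y$ lies in $B$. Thus
$$yf(y)=\int_y^\infty\Lambda f\le\mathbb E\bigl[|\Lambda|I\{B\}\mid\mathcal R\bigr].$$
Combining the last two displays bounds $\int_Df=\int_Dyf(y)\,dy/y$. Taking the expectation over $\mathcal R$ proves the lemma. ∎

### C.2 Proof of Lemma 8

By stationarity, we work on $[0,1]$. Write $X_1(\omega)=e^{-\omega}B(e^{2\omega})$ for a Brownian motion $B$, and put $\bar X=\sup_\omega|X_1(\omega)|$. Doob's inequality gives $\|\bar X\|_{L^8}\le C$, which proves the first claim. It also gives
$$\|\Delta\|_{L^8}\le C\sqrt h,\qquad \Delta=\sup_{\omega_0\le\omega\le\omega_0+h}|X_1(\omega)-X_1(\omega_0)|,$$
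for every $[\omega_0,\omega_0+h]\subset[0,1]$. The Gaussian concentration bound $\mathrm P(\bar X>\mathbb E\bar X+y)\le e^{-y^2/2}$ implies $\mathrm P(\bar X>a)\le Ce^{-a^2/4}$.

Consider the class of path functionals $\xi_a(X_1(\omega))$, $\omega\in[0,1]$. They have mean zero by Gaussian integration by parts. They have the envelope $E=(1+\bar X^2)I\{\bar X>a\}$.

On $[\omega_0,\omega_0+h]$, each differs from $\xi_a(X_1(\omega_0))$ by at most
$$V=I\{\bar X>a\}\Bigl(2\bar X\Delta+I\bigl\{\bigl||X_1(\omega_0)|-a\bigr|\le\Delta\bigr\}\Bigr).$$
The event in the last indicator has probability at most $\mathrm P(\Delta>h^{1/4})+Ch^{1/4}\le Ch^{1/4}$. By the Cauchy–Schwarz inequality, there is $\sigma=Ce^{-a^2/16}$ such that
$$\|E\|_{L^2}\le\sigma,\qquad \|2V\|_{L^2}\le\sigma h^{1/16}.$$
Hence the $L^2$ bracketing numbers satisfy $N_{[\,]}(\epsilon\sigma)\le\lceil\epsilon^{-16}\rceil$ for $0<\epsilon\le1$.

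The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) bounds the expected supremum of the absolute value of a centered sum of $|J|$ i.i.d. terms by
$$C\sqrt{|J|}\int_0^{\|E\|_{L^2}}\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon.$$
This is at most $C\sqrt N\sigma$. ∎

### C.3 Proof of Lemma 9

The function $\log L$ is convex, real-analytic and unbounded above. Its c.d.f. $F$ under $\gamma$ is therefore continuous, and strictly increasing on $(\inf\log L,\infty)$. Thus $\chi=\Phi^{-1}(F(\log L))$ is standard normal under $\gamma$.

Ehrhard's inequality (Ehrhard, 1983) states that, for convex sets $K_0,K_1$ of positive measure and $w\in(0,1)$,
$$\Phi^{-1}\bigl(\gamma((1-w)K_0+wK_1)\bigr)\ge(1-w)\Phi^{-1}(\gamma(K_0))+w\,\Phi^{-1}(\gamma(K_1)).$$
Applied to sublevel sets of $\log L$, it shows that $\Phi^{-1}\circ F$ is concave. Its inverse $\ell$ is thus convex on $\mathbb R$, and $\log L=\ell(\chi)$ almost everywhere. Under the mixture, $\chi$ has the continuous positive density $f=e^\ell\phi$.

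Fix $y$, and let $c$ be the slope of a supporting line of $\ell$ at $y$. Then there is $w>0$ such that $f(y')\ge w\phi(y'-c)$ for all $y'$, with equality at $y'=y$. Integrating shows that $w\le1$ and that
$$F_1(y)=w\,\Phi(y-c)+(1-w)\pi\qquad\text{for some }\pi\in[0,1].$$
The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$. Hence
$$\mathcal I(F_1(y))\ge w\,\phi(y-c)=f(y).$$
It follows that $0\le H'(y)=f(y)/\mathcal I(F_1(y))\le1$. ∎
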